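\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}

\title{\textbf{\large Sums and Differences Suffice:\\
A Short Proof of One-Bit Phase Recovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the one-bit recovery theorem of Mroueh and Rosasco,
according to which a leading eigenvector recovers a complex signal from comparisons of distorted
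intensities. The proof uses the eigenvalue equation, the moments of Gamma variables and Markov's
inequality. It needs no expected matrix, no covering of the sphere and no imported concentration
or perturbation theorem. It gives squared error $\epsilon$ in dimension $n$ from
$O(n/(\epsilon\lambda^2))$ comparisons, where $\lambda$ is the signal-to-noise ratio of the
observation model. This implies the original statement for every fixed model. We also show that
the original statement cannot hold uniformly as $\lambda\to0$.
\end{abstract}

\section{Introduction}

Phase retrieval asks for a vector $x_0\in\CC^n$ when a detector reports only intensities
$|a^*x_0|^2$, possibly after an unknown distortion or noise $\theta$. Mroueh and Rosasco
\cite{MR} proposed to take the intensities in pairs, to record which of the two is larger, and to
estimate $x_0$ by a leading eigenvector. Their main result \cite[Theorem~1]{MR} is that
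\begin{equation}\label{eq:MR}
m\ \ge\ \frac{C}{\epsilon^2\lambda}\,n\log n
\end{equation}
Gaussian pairs give squared error at most $\epsilon$, up to a global phase, with probability
$1-O(n^{-2})$. The number $\lambda\in(0,1]$ depends only on $\theta$.

This paper addresses two questions about that result:
\begin{enumerate}
\item \textit{Simplicity: Can it be proved from first principles in about a page?}
\item \textit{Sharpness: How many comparisons does the estimator really need?}
\end{enumerate}
We give such a proof, and it yields the correct order $n/(\epsilon\lambda^2)$. The theorem of
\cite{MR} follows for every $\theta$, with $C$ absolute and with the constant in $O(n^{-2})$
depending only on $\lambda$. This last dependence is unavoidable: if both constants are read as
absolute, the statement is false.

Section~\ref{sec:back} reviews earlier proofs and Section~\ref{sec:sum} outlines ours.
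Section~\ref{sec:main} gives the model and the statements. Section~\ref{sec:theory} derives
recovery from three propositions, which are proved in Appendix~\ref{app:A}. The lower bound,
which plays no part in the proof of recovery, is proved in Appendix~\ref{app:B}.

\medskip
\noindent\textbf{Notations:} We write $a^*$ for the conjugate transpose and $\|\cdot\|$ for the
Euclidean and operator norms. The error is
$\dist(x,x_0)=\min_\phi\|x-e^{i\phi}x_0\|$. A vector or matrix is \emph{standard Gaussian} if its
entries are independent $\mathcal N(0,\frac12)+i\mathcal N(0,\frac12)$ variables. The squared
norm $\Gamma_d$ of a standard Gaussian vector in $\CC^d$ is a sum of $d$ independent
$\mathrm{Exp}(1)$ variables, and its moments are
$\E\Gamma_d^k=(d)_k:=d(d+1)\cdots(d+k-1)$.

\section{Background and Previous Work}\label{sec:back}

The usual analysis of a spectral estimator computes the expectation of the data matrix, bounds
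the deviation from it in operator norm, and converts that bound into one on eigenvectors. The
middle step is commonly done in one of two ways.

\medskip
\noindent\textbf{Matrix Concentration.} The proof in \cite{MR} truncates the sensing vectors,
estimates a matrix variance, applies the non-commutative Bernstein inequality and then bounds the
bias caused by truncation. Chi and Fu \cite{CF} extend the estimator to low-rank covariance
matrices and randomly flipped bits, concluding with a form of the Davis--Kahan theorem \cite{DK}.
Mroueh \cite{M} treats coded diffraction patterns, with a sample complexity proportional to
$\lambda^{-2}$. All these bounds contain logarithms of $n$.

\medskip
\noindent\textbf{Covering Arguments.} The shortest existing route that we know applies
Bernstein's inequality for sub-exponential variables to each quadratic form, and takes a union
bound over a net of the sphere \cite{V}. Besides the expected matrix and the perturbation step, it
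requires Bernstein's inequality, a volume bound for the net, and a lemma passing from the net to
the sphere. It loses no logarithm. Errors of order $\sqrt{n/m}$ are known for several closely
related spectral estimators; see Yi, Wang, Caramanis and Liu \cite{YWCL}, who also prove minimax
lower bounds, Tan and Vershynin \cite[Appendix~B]{TV}, and Chen and Yuan \cite[Theorem~2.6]{CY}.
We therefore claim no novelty for this rate. The contribution is the proof.

\section{Summary of Our Main Results and Techniques}\label{sec:sum}

Let $S$ be the data matrix and $P$ the orthogonal projection onto $x_0^\perp$. Applying $P$ to
the eigenvalue equation bounds the error by $\sqrt2\,\|PS\|/x_0^*Sx_0$. The denominator is a
single scalar sum with mean $m\lambda$, and it is the only place where $\theta$ matters.

For the numerator we replace each pair of sensing vectors by its sum and its difference. This
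splits $PS$ into two products of the form
\[
\text{(Gaussian matrix)}\times\text{(diagonal matrix of signs)}\times\text{(Gaussian matrix)},
\]
in each of which \emph{the left factor is independent of the other two}. When such a product acts
on a vector, the signs leave the norm unchanged and each Gaussian factor multiplies the squared
norm by a Gamma variable. One explicit moment then gives $\|PS\|=O(\sqrt{mn})$.

The individual devices have precedents. Cai and Zhang \cite[Proposition~2.3]{CZ} use sums and
differences to reduce symmetric rank-one measurements to bilinear ones. Testing a norm on a random
vector goes back at least to Dixon \cite{D}. Bounding a maximum by a high moment, in place of a
net, is the method of Barvinok \cite{B} and Harrow \cite[Section~3]{H}. Separating the coordinate
along $x_0$ is standard \cite{MR,LL}, and our eigenvector bound is an elementary instance of the
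residual bounds in \cite{DK}. Nothing from these papers is used without proof.

\section{One-Bit Phase Retrieval}\label{sec:main}

\subsection{Quantization and Recovery}

We recall the setting of \cite{MR}. Throughout, $n\ge2$ and $x_0\in\CC^n$ is a fixed unit vector.

\begin{definition}[One-bit measurements]
Let $a_i^1,a_i^2\in\CC^n$, $i=1,\dots,m$, be independent standard Gaussian vectors, and set
\[
E_i^j=|a_i^{j,*}x_0|^2,\qquad y_i=\sign\bigl(\theta(E_i^1)-\theta(E_i^2)\bigr)\in\{-1,1\}.
\]
The map $\theta$ may be random. In that case its noise is i.i.d.\ across the $2m$ intensities and
independent of the sensing vectors. The only assumption is
\[
\lambda:=\E\bigl[y_1(E_1^1-E_1^2)\bigr]>0.
\]
\end{definition}

The $E_i^j$ are independent $\mathrm{Exp}(1)$ variables, so $|E_i^1-E_i^2|$ is also
$\mathrm{Exp}(1)$. Hence $\lambda\le1$, with equality for every deterministic, strictly increasing
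$\theta$. We take $\sign(0)=1$. The proof of recovery uses only $|y_i|\le1$, so it covers the
convention $\sign(0)=0$ as well.

\begin{definition}[The 1bitPhase estimator]
The estimate $\hat x_m$ is any unit eigenvector for the largest eigenvalue of
\[
S=\sum_{i=1}^m y_i\bigl(a_i^1a_i^{1,*}-a_i^2a_i^{2,*}\bigr).
\]
\end{definition}
\noindent In the notation of \cite{MR}, $S=m\hat C_m$.

\subsection{Main Results for One-Bit Phase Retrieval}

\begin{theorem}[One-bit Recovery]\label{theo:main}
Let $0<\epsilon\le1$ and $m\ge 2^{11}n/(\epsilon\lambda^2)$. Then
$\dist(\hat x_m,x_0)^2\le\epsilon$ with probability at least $1-3\cdot4^{-n}$.
\end{theorem}

The theorem of Mroueh and Rosasco is a consequence, for all admissible $\theta$ at once. These
include their models of clipping, exponential noise and Poisson noise.

\begin{corollary}[Theorem 1 of \cite{MR}]\label{cor:MR}
Let $0<\epsilon\le1$ and let $m$ satisfy \eqref{eq:MR} with $C=2^{11}$. Then
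$\dist(\hat x_m,x_0)^2\le\epsilon$ with probability at least $1-Kn^{-2}$. One can take $K=1$
whenever $\lambda\log n\ge\epsilon$, and $K=e^{2/\lambda}$ in all cases.
\end{corollary}

The next result shows that Theorem~\ref{theo:main} has the right order for every $\theta$.

\begin{theorem}[Sharpness]\label{theo:lower}
If $m\ge n$, then with probability at least $1-13/n$,
\[
\dist(\hat x_m,x_0)^2\ \ge\ 10^{-4}\min\Bigl(1,\frac{n}{m\lambda^2}\Bigr).
\]
\end{theorem}

For small $\epsilon$, the range $\lambda\log n\ge\epsilon$ is therefore, up to a constant factor,
the whole range in which \eqref{eq:MR} suffices with absolute constants.

\begin{corollary}[No Uniformity in $\lambda$]\label{cor:false}
Let $C\ge1$, $n\ge3$ and $0<\epsilon<10^{-4}$, and let $m$ be the least integer satisfying
\eqref{eq:MR}. If $\lambda\log n<\epsilon/(2\cdot10^4C)$, then
$\dist(\hat x_m,x_0)^2\le\epsilon$ has probability at most $13/n$. Every $\lambda\in(0,1)$ arises
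from additive exponential noise.
\end{corollary}

\begin{remark}
The power $\lambda^{-1}$ in \eqref{eq:MR} comes from the proof of \cite[Proposition~3]{MR}. There
$\epsilon^2/(4M+\lambda^2)$ is bounded below by $\epsilon^2/(4M\lambda)$, with $M$ the truncation
level. That step is not valid for $\lambda\le1$. For fixed $\theta$ and large $n$, the spare
factor $\log n$ in \eqref{eq:MR} makes up for the missing $\lambda^{-1}$.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

Put
\[
P=I-x_0x_0^*,\qquad s=x_0^*Sx_0=\sum_{i=1}^m y_i(E_i^1-E_i^2).
\]
The first proposition is deterministic and reduces the error to two numbers.

\begin{proposition}[Comparison]\label{prop:comp}
If $s>0$, then $\dist(\hat x_m,x_0)^2\le 2\|PS\|^2/s^2$.
\end{proposition}

\noindent The other two propositions bound these numbers.

\begin{proposition}[Signal]\label{prop:signal}
$\PP(s\le m\lambda/2)\le e^{-m\lambda^2/32}$.
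\end{proposition}

\begin{proposition}[Noise]\label{prop:noise}
If $m\ge n$, then $\PP(\|PS\|>16\sqrt{mn})\le2\cdot4^{-n}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
The hypothesis gives $m\ge n$ and $e^{-m\lambda^2/32}\le4^{-n}$. So, outside an event of
probability at most $3\cdot4^{-n}$,
\[
\dist(\hat x_m,x_0)^2\le\frac{2\cdot256\,mn}{(m\lambda/2)^2}
=\frac{2^{11}n}{m\lambda^2}\le\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:MR}]
If $\lambda\log n\ge\epsilon$, then \eqref{eq:MR} implies the hypothesis of
Theorem~\ref{theo:main}, and $3\cdot4^{-n}\le n^{-2}$. Otherwise $n<e^{1/\lambda}$, so
$e^{2/\lambda}n^{-2}>1$ and there is nothing to prove.
\end{proof}

\appendix

\section{One-Bit Recovery: Proofs of Propositions \ref{prop:comp}, \ref{prop:signal} and \ref{prop:noise}}\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
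The largest eigenvalue $\mu$ of $S$ satisfies $\mu\ge s$ and $\mu P\hat x_m=PS\hat x_m$. Hence
$\|P\hat x_m\|\le\|PS\|/s$. Finally,
\[
\dist(\hat x_m,x_0)^2=2-2|x_0^*\hat x_m|\le2-2|x_0^*\hat x_m|^2=2\|P\hat x_m\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signal}]
This is the usual Chernoff argument. Each of the independent summands $Z$ of $s$ has
$\E Z=\lambda$ and $\E|Z|^k\le\E|E_1^1-E_1^2|^k=k!$. For $t=\lambda/8\le1/2$ this gives
\[
\E e^{-tZ}\le1-\lambda t+\sum_{k\ge2}t^k\le e^{-\lambda t+2t^2}.
\]
By Markov's inequality,
$\PP(s\le m\lambda/2)\le e^{m(-\lambda t/2+2t^2)}=e^{-m\lambda^2/32}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
We use one fact. If $G$ is a standard Gaussian matrix with $d$ rows and $w$ is independent of $G$,
then, given $w$, the vector $Gw$ is distributed as $\|w\|$ times a standard Gaussian vector. Thus
\begin{equation}\label{eq:fact}
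\E\|Gw\|^{2n}=(d)_n\,\E\|w\|^{2n}.
\end{equation}

\noindent\textbf{Sums and differences.} By unitary invariance take $x_0=e_1$, so that $P$ erases
the first row. Let $Y=\Diag(y_1,\dots,y_m)$, and let $U$ and $V$ have columns
$(a_i^1+a_i^2)/\sqrt2$ and $(a_i^1-a_i^2)/\sqrt2$. These are independent standard Gaussian
$n\times m$ matrices, and expanding the products gives
\[
PS=PUYV^*+PVYU^*.
\]
The matrix $Y$ depends only on the first rows of $U$ and $V$ and on the noise in $\theta$. So $PU$
is independent of $(Y,V)$, and $PV$ is independent of $(Y,U)$.

\smallskip
\noindent\textbf{One moment.} Let $M=PUYV^*$, and let $g\in\CC^n$ be standard Gaussian and
independent of everything else. Given $M$, choose a unit vector $z$ with $\|M^*z\|=\|M\|$. Then
$\|Mg\|\ge|z^*Mg|$, and the $2n$-th moment of the right side is $n!\,\|M\|^{2n}$. Now apply
\eqref{eq:fact} to the $n-1$ nonzero rows of $PU$, discard $Y$ because $\|Y\|\le1$, and apply
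\eqref{eq:fact} to $V^*$:
\[
n!\,\E\|M\|^{2n}\ \le\ \E\|PU\,YV^*g\|^{2n}\ \le\ (n-1)_n\,\E\|V^*g\|^{2n}
\ =\ (n-1)_n\,(m)_n\,(n)_n .
\]
Here $(n-1)_n\le(2n)^n$, $(m)_n\le(2m)^n$ and $(n)_n/n!=\binom{2n-1}{n}\le4^n$. Therefore
$\E\|M\|^{2n}\le(16mn)^n$, and Markov's inequality gives $\PP(\|M\|>8\sqrt{mn})\le4^{-n}$.
Exchanging $U$ and $V$ gives the same bound for $PVYU^*$, and the triangle inequality finishes
the proof.
\end{proof}

\section{Sharpness: Proofs of Theorem \ref{theo:lower} and Corollary \ref{cor:false}}\label{app:B}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Choose the phase of $\hat x_m$ so that $h=\hat x_m-x_0$ has norm $\dist(\hat x_m,x_0)$. The
eigenvalue equation $S\hat x_m=\mu\hat x_m$ gives $PSx_0=\mu Ph-PSh$. From
$S=sx_0x_0^*+x_0x_0^*SP+PS$ we get $|\mu|\le|s|+2\|PS\|$. Hence
\begin{equation}\label{eq:low}
\|PSx_0\|\le\bigl(|s|+3\|PS\|\bigr)\|h\|.
\end{equation}
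In the sum
\[
PSx_0=\sum_{i=1}^m y_i\bigl((a_i^{1,*}x_0)Pa_i^1-(a_i^{2,*}x_0)Pa_i^2\bigr),
\]
the vectors $Pa_i^j$ are standard Gaussian in $x_0^\perp$ and independent of the coefficients.
Since $|y_i|=1$, the variable $\|PSx_0\|^2$ has the law of a product $\Gamma_{2m}\Gamma_{n-1}$
with independent factors. Chebyshev's inequality gives $\PP(\Gamma_d<d/2)\le4/d$, so
\[
\PP\bigl(\|PSx_0\|<\tfrac12\sqrt{mn}\bigr)\le\frac2m+\frac4{n-1}\le\frac{10}n .
\]
The variance of $s$ is at most $2m$, so $|s|\le m\lambda+\sqrt{mn}$ except with probability at
most $2/n$. By Proposition~\ref{prop:noise}, $\|PS\|\le16\sqrt{mn}$ except with probability at
most $1/n$. Outside these three exceptional events, \eqref{eq:low} yields
\[
\|h\|\ge\frac{\sqrt{mn}/2}{m\lambda+49\sqrt{mn}}
\ge\frac1{100}\min\Bigl(1,\sqrt{\frac{n}{m\lambda^2}}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:false}]
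We have $n\le m\le2Cn\log n/(\epsilon^2\lambda)$, so
$n/(m\lambda^2)\ge\epsilon^2/(2C\lambda\log n)>10^4\epsilon$. The lower bound of
Theorem~\ref{theo:lower} thus exceeds $\epsilon$.

For the last claim we repeat a computation from \cite[Lemma~1]{MR}. Let $\theta(z)=z+\nu$, with
$\nu$ exponential of rate $\gamma$, and put $L=E_1^1-E_1^2$. The difference of the two noises is
symmetric and its modulus is exponential of rate $\gamma$. Hence
$\E[y_1\mid L]=\sign(L)(1-e^{-\gamma|L|})$, and
\[
\lambda=\int_0^\infty t(1-e^{-\gamma t})e^{-t}\,dt=1-(1+\gamma)^{-2}.
\]
This takes every value in $(0,1)$ as $\gamma$ ranges over $(0,\infty)$.
\end{proof}

\end{document}
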